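# Beyond Decaying Correlations: Minimax Limits of Deep Q-Learning under Finite-History τ-Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for deep Q-learning depend on the intrinsic dimension of the Bellman targets and avoid the dimension $D$ of the state. Halgryn, Langer, Meylahn and Hahn (2026) obtain such a rate under exponential $\tau$-mixing, which conditions on the entire past. They support this assumption by measuring a coefficient that conditions only on the last $m$ observations. We determine what can be learned under the measured condition. Consider compositional targets with dimension-to-smoothness ratio $\kappa\ge2$, and let $D$ be large. For the hardest such class, the minimax policy loss from $n$ transitions is, up to logarithms,
$$
n^{-1/(2+\kappa)}+\min\{n^{-1/D},\,m^{-1/\kappa}\}.
$$
The ambient dimension therefore returns unless $m$ grows polynomially with $n$. The second term is unavoidable even with noiseless rewards, i.i.d. uniform states and a measured coefficient that is exactly zero at every lag. We also construct a single stationary behaviour policy whose coefficients eventually vanish for every $m$, and under which no learner beats $n^{-1/D}$ by more than logarithmic factors. Finally, we determine the exponent for Lipschitz compositions when any $m$ observations, consecutive or not, are independent.

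## 1 Introduction

Deep Q-learning fits an action-value function through a sequence of regression problems. Its statistical appeal is that networks exploit compositional structure. Suppose the Bellman targets are built from $\beta$-smooth functions of $d$ variables, and put $\kappa=d/\beta$. With independent data the policy loss is of order $n^{-1/(2+\kappa)}$ up to logarithms, whatever the dimension $D$ of the state (Fan et al., 2020).

Replayed transitions are dependent. Halgryn et al. (2026) model them as exponentially $\tau$-mixing and derive the rate $n^{-1/(2+2\kappa)}$, whose exponent is still free of $D$. The $\tau$-coefficient conditions on the whole past, which makes it impractical to estimate. Their experiments therefore target a smaller coefficient $\tau^m$, which conditions on the last $m$ observations, and they use $m=1$. A theorem under the measured condition would connect the two parts of their study. This leads to the question:

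<p align="center"><b>How much history must a mixing condition control for intrinsic-dimension rates to hold?</b></p>

We show that the history must be as long as the metric entropy of the class at the desired accuracy. Shorter histories give the same sample-complexity exponent as $m=1$. Our contributions are the following.

- We prove upper and lower bounds on the policy loss for every history length $1\le m\le n$. They match up to logarithms when $\kappa\ge2$ and $D>2d$ (Theorems 3.3 and 3.4). The lower bound applies to all learners.
- We construct one data-generating process for which every $\tau^m$ vanishes beyond a finite lag, while the ambient rate is unavoidable at every large sample size (Theorem 3.5).
- We show that scattered histories do not remove the difficulty. For Lipschitz compositions and $m$-wise independent data, the dependence term becomes $(m/n)^{1/D}m^{-1/d}$ (Theorem 3.6).

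**Related Work.** Rates for compositional classes under independence are due to Schmidt-Hieber (2020), Kohler and Langer (2021) and Nagler and Langer (2026), among others. Antos et al. (2008), Kengne and Wade (2024) and Deb and Mukherjee (2024) treat mixing data. In particular, exponential strong mixing is known to preserve the i.i.d. exponent in compositional regression. Haußmann et al. (2026) dispense with mixing in fitted Q-iteration and require coverage by the conditional laws of the design. All of these conditions involve the full past. Finite windows appear in the estimation of mixing coefficients (McDonald et al., 2015).

Limited independence is known to break limit theorems (Bradley and Pruss, 2009) and to change the behaviour of Boolean functions (Benjamini et al., 2012). Giordano et al. (2022) show that Gaussian process regression is suboptimal on compositional classes. There the obstruction lies in the estimator, whereas here it lies in the data. We know of no earlier minimax rate in terms of the history length.

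Our construction borrows from tabulation hashing. We use the peeling argument of Siegel (2004), the linear derived characters of Thorup and Zhang (2012), and the combination of two large tables with a smaller hash from Pagh and Pagh (2008). Thorup (2013) gives an account of this line of work. We realize such hashes as smooth compositions and use them to conceal a lack of exploration.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for all large $n$, with $C$ independent of $n$ and $m$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. The 1-Wasserstein distance is $W_1$. The norms $\|\cdot\|_\sigma$ and $\|\cdot\|_n$ are the $L^2$ norms of the data marginal $\sigma$ and of the empirical measure $\sigma_n$.

## 2 Theoretical framework

### 2.1 Markov decision processes and fitted Q-iteration

We consider a Markov decision process (MDP) with state space $\mathcal S$, action set $\mathcal A$, transition kernel $P$, mean reward $r$ and discount $\gamma\in(0,1)$. Rewards are bounded by $R_{\max}$, and $Q_{\max}=R_{\max}/(1-\gamma)$. The optimal action-value function $Q^*$ is the fixed point of
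$$
(\mathcal TQ)(s,a)=r(s,a)+\gamma\int\max_{a'}Q(s',a')\,P(ds'\mid s,a).
$$
The loss of a policy $\pi$ is $\|Q^*-Q^\pi\|_{1,\mu}$, where $\mu$ is a reference distribution.

The data are transitions $(X_t,R_t,S_t')_{t\le n}$ with $X_t=(S_t,A_t)$. Given a class $\mathcal F$ and $\widehat Q_0\in\mathcal F$, fitted Q-iteration computes
$$
\widehat Q_{j}\in\arg\min_{f\in\mathcal F}\sum_{t=1}^n\Big(R_t+\gamma\max_a\widehat Q_{j-1}(S_t',a)-f(X_t)\Big)^2,\qquad j=1,\dots,K. \tag{2.1}
$$
It returns the greedy policy $\pi_K$ of $\widehat Q_K$. The same data are used in all iterations.

### 2.2 Weak dependence with a finite history

Give $\mathcal X=\mathcal S\times\mathcal A$ the metric $\|s-s'\|_\infty+\mathbf 1\{a\ne a'\}$. For random elements $V$ and $Y$, let
$$
\tau(V\mid Y)=\mathbb E\,W_1\big(\mathcal L(V\mid Y),\mathcal L(V)\big).
$$
By Jensen's inequality, replacing $Y$ by a function of $Y$ cannot increase this quantity. The *finite-history coefficient* is
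$$
\tau^m(k)=\sup_{t}\ \tau\big(X_{t+k}\mid X_{(t-m+1)\vee1},\dots,X_t\big).
$$
For stationary data this is the proxy of Halgryn et al. (2026, Appendix D). For $m\ge n$ it is the full-history coefficient of the sample, which their theorem assumes to decay.

## 3 Theoretical results

**Definition 3.1 (Compositional class).** Fix $B\ge1\vee2Q_{\max}$ and a finite directed acyclic graph with inputs $s_1,\dots,s_D$ and one output. Node $j$ has $d_j$ inputs and smoothness $\beta_j\ge1$. It may compute any function on $[-B,B]^{d_j}$ of $\beta_j$-Hölder norm at most $B$, where $\beta_j=1$ means Lipschitz. The class $\mathcal G$ consists of all $g$ such that $g(\cdot,a)$ is computed in this way for each action $a$. Its *ratio* is $\kappa=\max_jd_j/\beta_j$.

After arranging the graph in layers, this is the coordinate-sparse case of the class of Halgryn et al. (2026). In their notation, $\kappa=d^*/s^*$.

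**Assumption 3.2.**

- **(B1) Compactness.** $\mathcal S=[0,1]^D$ with $D\ge2$, and $\mathcal A$ is a fixed finite set. The lower bounds take $\mathcal A=\{0,1\}$.
- **(B2) Finite-history mixing.** Each $X_t$ has law $\sigma$, and $\tau^m(k)\le C_\tau e^{-c_\tau k}$ for $k\ge1$.
- **(B3) Sampling.** Given $X_t$ and the earlier transitions, $R_t$ and $S_t'$ are drawn from the MDP at $X_t$.
- **(B4) Bellman completeness.** $\mathcal TQ\in\mathcal G$ for every measurable $Q$ with $|Q|\le Q_{\max}$.
- **(B5) Concentrability.** Let $c_j$ be the supremum of $\|d\nu/d\sigma\|_\sigma$ over the state-action laws $\nu$ reached from $\mu$ after $j$ transitions under any sequence of policies. Then $(1-\gamma)^2\sum_{j\ge1}j\gamma^{j-1}c_j\le\phi$, for a fixed $\phi\ge2$.

Condition (B3) holds along any trajectory and takes the place of the noise condition (A3) of Halgryn et al. Our hard instances satisfy both. Define the minimax loss
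$$
\mathcal R(n,m)=\inf_{\hat\pi}\ \sup\ \mathbb E\|Q^*-Q^{\hat\pi}\|_{1,\mu}.
$$
The infimum is over all learners, and the supremum is over all MDPs and data laws satisfying Assumption 3.2.

**Theorem 3.3 (Upper bound).** *Let $\mathcal G$ be any compositional class with ratio $\kappa$, and let $1\le m\le n$. Run (2.1) for $K\ge(1-\gamma)^{-1}\log n$ iterations over a minimal sup-norm $n^{-1/(2+\kappa)}$-net of $\{g\in\mathcal G:|g|\le Q_{\max}\}$, taken inside that set. Under Assumption 3.2,*
$$
\mathbb E\|Q^*-Q^{\pi_K}\|_{1,\mu}\lesssim n^{-1/(2+\kappa)}+\min\{n^{-1/D},\,m^{-1/(\kappa\vee2)}\}\log n .
$$

Each element of the net may be replaced by a clipped ReLU network within distance $n^{-1/(2+\kappa)}$ of it. This changes only the constants. Our main result shows that the dependence on $m$ and $D$ is necessary.

**Theorem 3.4 (Lower bound).** *Let $1\le\beta\le d$, $D>2d$ and $p\ge2$. There is a compositional class with ratio $\kappa=d/\beta$, whose graph depends only on $(D,d,\beta,p)$, such that for all $1\le m\le n$,*
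$$
\mathcal R(n,m)\gtrsim n^{-1/(2+\kappa)}+\frac{\min\{n^{-1/D},\,m^{-1/\kappa}\}}{\log n}.
$$
*The second term is attained on one stationary trajectory with noiseless rewards and i.i.d. uniform states. On this trajectory the $X_t$ are exactly i.i.d. on every union of $p$ time intervals of length $m$. In particular, $\tau^m(k)=0$ for all $k\ge1$.*

The proofs are in Appendices A–C. The two bounds match up to logarithms for every $m$ when $\kappa\ge2$. For $1\le\kappa<2$ they match when $m\le n^{\kappa/D}$. Writing $m=n^\alpha$, the minimax exponent for $\kappa\ge2$ has three regimes.

| History length | Minimax rate, up to logarithms |
|---|---|
| $0\le\alpha\le\kappa/D$ | $n^{-1/D}$ |
| $\kappa/D\le\alpha\le\kappa/(2+\kappa)$ | $m^{-1/\kappa}$ |
| $\kappa/(2+\kappa)\le\alpha\le1$ | $n^{-1/(2+\kappa)}$ |

The exponent $1/(2+2\kappa)$ of Halgryn et al. is thus attainable under finite-history mixing exactly when $D\le2+2\kappa$ or $\alpha\ge\kappa/(2+2\kappa)$. Up to logarithms, the latter history length is the metric entropy of the networks in their theorem. With the full history the exponent improves to $1/(2+\kappa)$ and no further.

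*Proof sketch for Theorem 3.4.* Cut the cube into $v^D\ge n$ cells. A sum of low-dimensional lookup tables followed by a cosine computes a parity $H_b$ of table entries. At amplitude $1/v$ this function belongs to $\mathcal G$. The tables hold about $v^\kappa$ bits, which suffices to make the parities independent on the cells visited in a few windows of length $m\lesssim v^\kappa$.

The behaviour policy draws its own tables $b'$ and never tries action 1 in cells with $H_{b'}=1$. It compensates in the other cells, so that each window has exactly the i.i.d. law. The MDPs with tables $b$ and $b+b'$ then produce identical data, although their optimal actions differ on about half of the cells. Every learner loses about $1/v$. ∎

The process in Theorem 3.4 depends on $n$ and $m$. This dependence can be removed.

**Theorem 3.5 (One policy for all histories and sample sizes).** *Take the class of Theorem 3.4 and any $m_0\ge1$. There is a stationary behaviour policy, acting on i.i.d. uniform states and ignoring rewards, with the following properties.*

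1. *For every $m$, $\tau^m(k)=0$ whenever $k\ge4m^{D/\kappa}$. For $m\le m_0$, $\tau^m(k)=0$ for all $k\ge1$.*
2. *For every large $n$ and every learner, some MDP satisfying (B1) and (B3)–(B5) gives expected loss $\gtrsim n^{-1/D}/\log^3n$.*

One might hope to do better by conditioning on scattered observations. Let $\mathcal R_{\rm ind}(n,m)$ be the minimax loss when (B2) is replaced by the requirement that any $m$ of the $X_t$ are i.i.d. with law $\sigma$.

**Theorem 3.6 (Scattered histories).** *Let $2\le d<D$ and $2\le m\le n$, and put $\rho_{n,m}=(m/n)^{1/D}m^{-1/d}$. For every class whose nodes are Lipschitz with at most $d$ inputs,*
$$
\mathcal R_{\rm ind}(n,m)\lesssim n^{-1/(2+d)}+\rho_{n,m}\log^2n .
$$
*For every $\epsilon>0$ there is such a class, independent of $n$ and $m$, for which*
$$
\mathcal R_{\rm ind}(n,m)\gtrsim n^{-1/(2+d)}+\rho_{n,m}\,n^{-\epsilon}.
$$

For $D>d+2$, the i.i.d. exponent is therefore guaranteed for all these classes exactly when $\alpha\ge\frac{d(D-d-2)}{(d+2)(D-d)}$. The required history is again polynomial in $n$.

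**Corollary 3.7 (Sample complexity).** *Take the class of Theorem 3.4 with $\kappa\ge2$, and let $m=\lceil\varepsilon^{-a}\rceil$ with $a\ge0$. As $\varepsilon\to0$, the number of transitions needed for expected loss $\varepsilon$ is $\varepsilon^{-(2+\kappa)+o(1)}$ if $a>\kappa$, and $\varepsilon^{-D+o(1)}$ if $a<\kappa$.*

*Proof.* Apply Theorems 3.3 and 3.4 with history $m\wedge n$. The term $m^{-1/\kappa}$ is polynomially smaller than $\varepsilon$ in the first case and polynomially larger in the second. Also $D>2d\ge2+\kappa$. ∎

## 4 Implications for experiments

If $(X_t)$ is a Markov chain, then $\tau^1$ equals the full-history coefficient. The choice $m=1$ is therefore appropriate for rollouts of a fixed Markov policy. A replay buffer, however, is filled by an agent whose network weights carry memory.

Halgryn et al. caution that their statistic is a proxy, and our results quantify the gap. Their minibatches have size 128. Take $p=128$ and $m=1$ in Theorem 3.4. Then every minibatch of 128 distinct indices, chosen independently of the data, has exactly i.i.d. state-action pairs. Any dependence statistic computed from these pairs has its i.i.d. distribution. Yet no method using the whole buffer of $n$ transitions has worst-case loss of smaller order than $n^{-1/D}/\log n$. We do not claim that Gymnasium data behave in this way, only that such diagnostics cannot exclude it.

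## 5 Conclusion & limitations

Exponential decay of a finite-history coefficient yields intrinsic-dimension rates only when the history is polynomially long. Below the threshold, the sample complexity is governed by the ambient dimension.

Our lower bounds concern particular classes, so they limit every guarantee stated through $\kappa$ and $D$ alone. Simpler classes may be easier. We leave open the logarithmic factors, the case $D\le2d$ of Theorem 3.4, intermediate histories when $1\le\kappa<2$, and the exact rate when $\kappa<1$. Remark B.5 shows that the ambient dimension enters in the last case as well. The hard behaviour policies have memory, as they must. The upper bounds use exact minimization over a net and say nothing about gradient training of unconstrained networks.

## Appendix A. Proofs of the upper bounds

### A.1 Covering numbers

A $\beta_j$-Hölder ball in $d_j$ variables has sup-norm entropy $O(\lambda^{-d_j/\beta_j})$ at scale $\lambda$ (Kolmogorov and Tikhomirov, 1959). All nodes are Lipschitz, so errors grow by at most a constant factor along the graph. Hence $\mathcal G$ is uniformly bounded, uniformly Lipschitz, and has entropy $O(\lambda^{-\kappa})$.

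Let $\mathcal H$ be the class $\mathcal G-\mathcal G$, divided by a constant so that its members are 1-Lipschitz and bounded by 1. It also has entropy $O(\lambda^{-\kappa})$.

In the setting of Theorem 3.6, the restriction of $\mathcal H$ to a cube of states of side $\rho\ge\lambda\ge1/n$ has entropy at most
$$
C_1\big((\rho/\lambda)^d+\log n\big). \tag{A.1}
$$
Indeed, the inputs of each node then stay in a cube of side $O(\rho)$ with corners on a grid of mesh $\lambda$. Record this cube and a $\lambda$-approximation of the node on it. This takes $O((\rho/\lambda)^d+\log n)$ bits. By induction along the graph, two compositions with the same record differ by $O(\lambda)$. Rescaling $\lambda$ by a constant gives (A.1).

### A.2 Error propagation and the empirical error

We use Theorem 6.1 of Fan et al. (2020). Under (B5), any functions $\widehat Q_0,\dots,\widehat Q_K$ bounded by $Q_{\max}$ satisfy
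$$
\|Q^*-Q^{\pi_K}\|_{1,\mu}\le\frac{2\phi\gamma}{(1-\gamma)^2}\max_{j\le K}\|\widehat Q_j-\mathcal T\widehat Q_{j-1}\|_\sigma+\frac{4\gamma^{K+1}}{(1-\gamma)^2}R_{\max}. \tag{A.2}
$$
The next lemma is the standard martingale argument and needs no mixing.

**Lemma A.1.** *The iterates of Theorem 3.3 satisfy $\mathbb E\max_j\|\widehat Q_j-\mathcal T\widehat Q_{j-1}\|_n^2\lesssim n^{-2/(2+\kappa)}$.*

*Proof.* Put $\delta=n^{-1/(2+\kappa)}$. For $Q\in\mathcal F$, choose $f_Q\in\mathcal F$ within $\delta$ of $\mathcal TQ$, and set
$$
\xi_t=R_t+\gamma\max_aQ(S_t',a)-\mathcal TQ(X_t).
$$
By (B3), $\xi_t$ is conditionally centred and lies in an interval of length $2Q_{\max}$. Apply Hoeffding's lemma conditionally, with parameter $1/(4Q_{\max}^2)$, and take a union bound. With probability at least $1-1/n$, for all $f,Q\in\mathcal F$,
$$
\frac2n\sum_t\xi_t\,(f-f_Q)(X_t)\le\frac14\|f-f_Q\|_n^2+\frac{8Q_{\max}^2\log(n|\mathcal F|^2)}n .
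$$
If $f$ minimizes (2.1) with target $Q$, then $\|f-\mathcal TQ\|_n^2$ is at most $\delta^2$ plus the left-hand side. Moreover $\|f-f_Q\|_n^2\le2\|f-\mathcal TQ\|_n^2+2\delta^2$. Therefore
$$
\|f-\mathcal TQ\|_n^2\le3\delta^2+16Q_{\max}^2\log(n|\mathcal F|^2)/n\lesssim\delta^2 .
$$
The exceptional event contributes $O(1/n)$ to the expectation. ∎

### A.3 From the empirical norm to the population norm

Define
$$
\Delta(\lambda)=\sup_{f\in\mathcal H}\big[\sigma(|f|>4\lambda)-2\sigma_n(|f|>\lambda)\big]\ge0 .
$$
Since $\|f\|_\sigma^2=32\int_0^1\lambda\,\sigma(|f|>4\lambda)\,d\lambda$, every $f\in\mathcal H$ and $\rho\in(0,1]$ satisfy
$$
\|f\|_\sigma^2\le32\|f\|_n^2+16\rho^2+32\int_\rho^1\lambda\Delta(\lambda)\,d\lambda. \tag{A.3}
$$
We also use the elementary inequality
$$
(x-2y)_+\le\min\{x,\ (x-y)^2/x\},\qquad x>0,\ y\ge0. \tag{A.4}
$$

**Lemma A.2.** *Let $1/n\le\lambda\le1$. Under (B2),*

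- *(a) $\mathbb E\Delta(\lambda)\lesssim\lambda^{-D}(\log n)/n$, and*
- *(b) $\mathbb E\Delta(\lambda)\lesssim\lambda^{-\kappa}(\log n)/m$.*

*In the setting of Theorem 3.6, if $m\ge C_2\log n$ for a sufficiently large constant $C_2$, then*

- *(c) $\mathbb E\Delta(\lambda)\lesssim(\rho_{n,m}/\lambda)^D+\lambda^{-d}(\log n)/n$.*

*Proof.* For (a) and (b), choose $k_0\asymp\log n$ such that $\tau^m(k)\le n^{-3}$ for $k\ge k_0$.

(a) Products of hat functions give a partition of unity $(\psi_j)$ on $\mathcal X$ with $O(\lambda^{-D})$ members. Each is $O(n)$-Lipschitz and has support of diameter at most $\lambda$. A support that meets $\{|f|>4\lambda\}$ lies inside $\{|f|>\lambda\}$. Hence
$$
\Delta(\lambda)\le\sum_j(\sigma\psi_j-2\sigma_n\psi_j)_+ .
$$
Put $x=\sigma\psi_j$. The covariance of $\psi_j(X_t)$ and $\psi_j(X_{t+k})$ is always at most $x$, and it is $O(n^{-2})$ for $k\ge k_0$. So $\operatorname{Var}(\sigma_n\psi_j)\lesssim k_0x/n+n^{-2}$. Use the first bound in (A.4) if $x\le1/n$ and the second otherwise. Each summand then has expectation $O(k_0/n)$.

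(b) Let $f_1,\dots,f_M\in\mathcal H$ be a $\lambda$-net with $\log M\lesssim\lambda^{-\kappa}$. The functions $\psi_j=1\wedge(|f_j|/\lambda-2)_+$ are $n$-Lipschitz. If $\|f-f_j\|_\infty\le\lambda$, then
$$
\mathbf 1\{|f|>4\lambda\}\le\psi_j\le\mathbf 1\{|f|>\lambda\}.
$$
Thus $\Delta(\lambda)\le\max_j(\sigma\psi_j-2\sigma_n\psi_j)$.

We use interlaced blocks, as in Blanchard and Zadorozhnyi (2019). Split $\{1,\dots,n\}$ into at most $2k_0n/m$ progressions of step $k_0$, each contained in an interval of length $m$. Fix a progression $T$. For $t\in T$, let $\nu_t$ be the law of $X_t$ given the earlier observations in $T$. These observations lie in one window of length $m$, so $\mathbb EW_1(\nu_t,\sigma)\le n^{-3}$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, successive conditioning gives
$$
\mathbb E\exp\sum_{t\in T}\big(\tfrac12\nu_t\psi_j-\psi_j(X_t)\big)\le1 .
$$
By Jensen's inequality, the maximum of the exponent over $j$ has expectation at most $\log M$. Also $\sigma\psi_j\le\nu_t\psi_j+nW_1(\nu_t,\sigma)$ for all $j$. It follows that
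$$
\mathbb E\max_j\sum_{t\in T}\big(\sigma\psi_j-2\psi_j(X_t)\big)\le2\log M+|T|n^{-2}.
$$
Sum over the progressions and divide by $n$.

(c) Let $\rho_0=1\wedge\lambda(m/C_2)^{1/d}$, and partition $\mathcal S$ into $O(\rho_0^{-D})$ cubes of side at most $\rho_0$. Let $h$ be the least even integer exceeding (A.1) at $\rho=\rho_0$. Then $h\le m$ if $C_2$ is large.

On each cube take a $\lambda$-net $(f_j)$ with at most $e^h$ members. Let $E_j$ be the part of $\{|f_j|>2\lambda\}$ over that cube, $N_j=n\sigma_n(E_j)$ and $x_j=\mathbb EN_j$. Then $n\Delta(\lambda)$ is at most the sum over cubes of $\max_j(x_j-2N_j)_+$.

By $m$-wise independence, $N_j$ has the same $h$-th central moment as a binomial variable. Bernstein's inequality bounds this moment by $(C(hx_j+h^2))^{h/2}$. Apply (A.4), separating the cases $x_j\le h$ and $x_j>h$. This shows that $(x_j-2N_j)_+$ has $L^{h/2}$ norm $O(h)$. The maximum of at most $e^h$ such variables therefore has expectation $O(h)$. Hence $\mathbb E\Delta(\lambda)\lesssim\rho_0^{-D}h/n$. The cases $\rho_0<1$ and $\rho_0=1$ give the two terms. ∎

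### A.4 Proof of Theorem 3.3 and of the upper bound in Theorem 3.6

For $a\ge2$ and $\rho\ge1/n$,
$$
\int_\rho^1\lambda(\rho/\lambda)^a\,d\lambda\le\rho^2\log n .
$$
Insert Lemma A.2(a) into (A.3) with $\rho=n^{-1/D}$, or Lemma A.2(b) with $\rho=m^{-1/(\kappa\vee2)}$. In either case,
$$
\mathbb E\sup_{f\in\mathcal H}\big(\|f\|_\sigma^2-32\|f\|_n^2\big)\lesssim\rho^2\log^2n. \tag{A.5}
$$
Every residual $\widehat Q_j-\mathcal T\widehat Q_{j-1}$ belongs to $\mathcal G-\mathcal G$. Lemma A.1, (A.2) and $\gamma^K\le1/n$ now prove Theorem 3.3.

For Theorem 3.6, note that $\rho_{n,m}\ge n^{-1/d}$. If $m\ge C_2\log n$, Lemma A.2(c) therefore gives (A.5) with $\rho=\rho_{n,m}$. Otherwise, pairwise independence gives $\tau^1=0$, and Theorem 3.3 applies with $n^{-1/D}\log n\lesssim\rho_{n,m}\log^2n$. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Grid, keys and tables

Let $J=\lceil\log_2n\rceil$. Fix an integer $v\ge n^{1/D}$ and an interval $I\subset[0,1]$ of length $w\in[J^{-3},J^{-1}]$. The *grid* is $Z=\Gamma_1\times\dots\times\Gamma_D$, where

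- for $l<D$, $\Gamma_l\subset\{1,\dots,v-1\}$ has at least $v/4$ elements;
- $\Gamma_D=\{j\in\mathbb Z:[j-1,j+1]\subset vI\}$.

For large $n$ we have $|\Gamma_D|\ge wv/2\ge n^{1/(2D)}$ and $|Z|\gtrsim wv^D$.

For a constant $L$, define the linear forms $\theta_0(z)=z_D$ and
$$
\theta_i(z)=\sum_{l=1}^Di^{\,l-1}z_l,\qquad 1\le i\le L.
$$
A nonzero polynomial of degree below $D$ has fewer than $D$ roots. Hence
$$
\text{two distinct points agree in at most $D-1$ of the forms }\theta_1,\dots,\theta_L. \tag{B.1}
$$
Put $\eta=1/(4DL^D)$. The *core* of $z\in Z$ is $K_z=\{s:\|vs-z\|_\infty\le\eta\}$, and its *inner core* is defined with $\eta/2$ in place of $\eta$. The cores are disjoint, have equal volume, and lie in the slab $\{s\in\mathcal S:s_D\in I\}$. A state *visits* $z$ if it lies in $K_z$.

We use two kinds of maps $\iota$ on $Z$, called *keys*. Each has a linear companion $\tilde\iota$ on $\mathcal S$.

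- A *fine key* is a tuple of forms $\theta_i$. Its companion evaluates the same forms at $vs$.
- A *coarse key* requires $v=4uv_0$ for integers $u,v_0$, and $\Gamma_l=\{4v_0j+i:0\le j<u,\ 1\le i\le v_0\}$ for $l<D$. It returns the indices $j$ of $d$ chosen coordinates among the first $D-1$. Its companion returns the same coordinates of $us$.

In both cases $\|\tilde\iota(s)-\iota(z)\|_\infty\le3/8$ on $K_z$.

Fix a finite list of keys. A collection of *tables* $b=(b_\iota)$ assigns a bit to each value of each key. Its *hash* is
$$
H_b(z)=\sum_\iota b_\iota(\iota(z))\bmod2 .
$$
Adding tables modulo 2 adds their hashes.

A nonempty set $T\subset Z$ is a *stopping set* if every value that a key takes on $T$ is taken by that key at least twice on $T$.

**Lemma B.1 (Peeling; Siegel, 2004).** *If $Y\subset Z$ contains no stopping set and $b$ is uniform, then the $H_b(z)$, $z\in Y$, are independent fair bits.*

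*Proof.* Some $z\in Y$ reads a table entry that no other point of $Y$ reads. Its hash is therefore fair and independent of the others. Remove $z$ and repeat. ∎

### B.2 The MDPs

Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-3/8,3/8]$ and zero outside $(-1/2,1/2)$. Define
$$
\tilde b_\iota(y)=\sum_jb_\iota(j)\prod_l\omega(y_l-j_l),\qquad \Phi_b(s)=\sum_\iota\tilde b_\iota(\tilde\iota(s)),
$$
$$
\chi_l(y)=\sum_{j\in\Gamma_l}\omega\Big(\frac{vy-j}{2\eta}\Big),\qquad\chi(s)=\frac12\,\omega\Big(\sum_{l=1}^D\big(1-\chi_l(s_l)\big)\Big).
$$
On $K_z$, the function $\Phi_b$ is an integer of parity $H_b(z)$. The function $\chi$ takes values in $[0,1/2]$, vanishes off the cores, and equals $1/2$ on the inner cores.

In the MDP $\mathfrak M_b$, the next state is always uniform on $[0,1]^D$. The rewards are deterministic:
$$
r_b(s,0)=0,\qquad r_b(s,1)=\frac{c_0}v\cos(\pi\Phi_b(s))\sin(\pi\chi(s)).
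$$
Thus $r_b(s,1)=0$ off the cores, and
$$
r_b(s,1)=\frac{c_0}{v}(-1)^{H_b(z)}\sin(\pi\chi(s))\qquad\text{for }s\in K_z. \tag{B.2}
$$

**Lemma B.2.** *Suppose that $u^\beta\le v$ if coarse keys are used. For a small constant $c_0>0$, every $\mathfrak M_b$ satisfies (B4) for one fixed graph. This graph has a $\beta$-smooth node with $d$ inputs for each coarse key, and a Lipschitz node for each fine key, with one input per form in the key. All other nodes compute univariate Lipschitz functions or bivariate affine functions.*

*Proof.* The companions $\tilde\iota$ are obtained from linear forms with bounded coefficients, followed by multiplication by $v$ or $u$. For a fine key, $y\mapsto v^{-1}\tilde b_\iota(vy)$ has bounded Lipschitz norm. For a coarse key, $y\mapsto v^{-1}\tilde b_\iota(uy)$ has $\beta$-Hölder norm $O(u^\beta/v)=O(1)$. Summing these nodes gives $\Phi_b/v$.

The univariate functions $v^{-1}(1-\chi_l)$ and $y\mapsto(2v)^{-1}\omega(vy)$ have bounded Lipschitz norms, and together with sums they give $\chi/v$. Now apply the Lipschitz function $y\mapsto v^{-1}\sin(\pi vy)$ to $(\Phi_b\pm\chi)/v$ and use
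$$
\sin(\pi(\Phi_b+\chi))-\sin(\pi(\Phi_b-\chi))=2\cos(\pi\Phi_b)\sin(\pi\chi).
$$
All sums and linear forms are trees of bivariate linear nodes.

Going through the graph in order, multiply each node by a small constant and undo this factor inside its successors. This brings all norms below $B/2$, at the cost of a constant factor $c_0$ in the output. Finally, $\mathcal TQ-r_b$ is a constant of size at most $Q_{\max}\le B/2$, which the last node can add. ∎

Because the next state is uniform, the loss of a policy in $\mathfrak M_b$ does not depend on $\mu$. It equals
$$
\mathrm{Loss}_b(\hat\pi)=\frac\gamma{1-\gamma}\int\big[r_b(s,1)_+-\hat\pi(1\mid s)\,r_b(s,1)\big]\,ds, \tag{B.3}
$$
and the integrand is nonnegative.

### B.3 The behaviour policy

Let $q=1-2^{-1/J}$, so that $(1-q)^J=1/2$ and $1/(2J)\le q\le1/2$. Let $\pi_0$ be the memoryless policy that plays action 1 with probability $q$ on the cores and with probability $1/2$ elsewhere. Our policy will imitate $\pi_0$ on a nonempty shift-invariant family of finite sets of times, called *probes*.

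Divide $\mathbb Z$ into epochs of length $4n$, with a uniformly random phase. In each epoch, use fresh randomness as follows.

1. Draw uniform tables $b'$.
2. Given $b'$, draw independent tapes of $J$ bits, one for each $z\in Z$. If $H_{b'}(z)=1$, the tape is all zeros. Otherwise it consists of i.i.d. Bernoulli$(q)$ bits, conditioned not to be all zero.
3. At the $j$-th visit to $z$ in the epoch, play the $j$-th bit of its tape. Off the cores, play a fair coin.
4. Before each action, inspect the states of the epoch so far, including the current one. Raise an *alarm* if some grid point has been visited more than $J$ times, or if the grid points visited at the times of some probe contain a stopping set. From the alarm until the end of the epoch, follow $\pi_0$ with fresh coins.

The policy is non-anticipating and ignores rewards. The trajectory is stationary and satisfies (B3). The regression noise is a function of the next state, so it is independent of $X_t$.

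**Lemma B.3.** *Given all states and the phase, the actions at the times of any probe are independent, with laws $\pi_0(\cdot\mid S_t)$. Consequently, the $X_t$ in a probe are i.i.d. with law $\sigma(ds,a)=\pi_0(a\mid s)\,ds$. Moreover, (B5) holds with $\phi=2$.*

*Proof.* The states and the phase determine all alarms, and the epochs use independent randomness. It therefore suffices to consider the visits that belong to the probe and precede the alarm within one epoch.

The grid points of these visits contain no stopping set. By Lemma B.1, their hashes are independent fair bits. Since $(1-q)^J=1/2$, their tapes are independent and consist of i.i.d. Bernoulli$(q)$ bits. Different visits read different tape positions, which proves the first claim.

After at least one transition, any policy $\pi$ induces the law $\pi(a\mid s)\,ds$. Its density with respect to $\sigma$ has squared $L^2(\sigma)$ norm at most
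$$
\int\max_a\frac{1}{\pi_0(a\mid s)}\,ds\le2+\frac wq\le4 .
$$
Thus $c_j\le2$ for all $j\ge1$. ∎

### B.4 Indistinguishable pairs

Call the keys and probes *admissible* if the probability that the stopping-set condition in step 4 is met during an epoch tends to zero as $n\to\infty$, uniformly in $m$.

**Proposition B.4.** *For admissible keys and probes, every learner satisfies*
$$
\max_b\mathbb E\,\mathrm{Loss}_b(\hat\pi)\gtrsim w/v .
$$

*Proof.* Each core has volume at most $1/n$. The probability that some core is visited more than $J$ times in an epoch is therefore at most
$$
\binom{4n}{J+1}n^{-J}\le\frac{n\,4^{J+1}}{(J+1)!}\longrightarrow0 .
$$
Let $\mathcal E$ be the event that the times $1,\dots,n$ lie in one epoch and that this epoch has no alarm. Then $\mathbb P(\mathcal E)\ge1/2$ for large $n$. The event depends only on the states and the phase, so it is independent of the tables $b'$ of the epoch containing time 1.

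Run all the MDPs with the same states, actions and learner randomness, and let $\hat\pi_b$ be the output in $\mathfrak M_b$. On $\mathcal E$, action 1 is played in $K_z$ only if $H_{b'}(z)=0$. By (B.2), the data from $\mathfrak M_b$ and $\mathfrak M_{b+b'}$ are then identical, and so $\hat\pi_b=\hat\pi_{b+b'}$.

On a core with $H_{b'}(z)=1$, the two reward functions are opposite. The two integrands in (B.3) then add up to $|r_b(s,1)|$. Restricting to the inner cores gives, on $\mathcal E$,
$$
\mathrm{Loss}_b(\hat\pi_b)+\mathrm{Loss}_{b+b'}(\hat\pi_{b+b'})\ge\frac\gamma{1-\gamma}\,\frac{c_0}v\Big(\frac\eta v\Big)^D\,\#\{z:H_{b'}(z)=1\}.
$$
Now draw $b$ uniformly and independently of everything else. Given all other randomness, $b+b'$ is also uniform, so the two terms on the left have the same expectation. The count on the right has mean $|Z|/2\gtrsim wv^D$ and is independent of $\mathcal E$. The claim follows. ∎

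### B.5 The noise term

The term $n^{-1/(2+\kappa)}$ follows from Assouad's classical argument (see Tsybakov, 2009). Keep the uniform transitions and use i.i.d. fair actions. Put $u=\lceil n^{1/(2\beta+d)}\rceil$. For signs $e_j$, let $r(s,0)=0$ and
$$
r(s,1)=c_0u^{-\beta}\sum_{j\in\{1,\dots,u-1\}^d}e_j\prod_{l\le d}\omega(us_l-j_l).
$$
This function needs one $\beta$-smooth node with $d$ inputs. The graphs used below contain such a node, and their other nodes can pass values along.

Add to each reward independent noise with density proportional to $\cos^2(\pi y/R_{\max})$ on $[-R_{\max}/2,R_{\max}/2]$. The square root of this density is Lipschitz and compactly supported. Flipping one sign therefore changes the data law by squared Hellinger distance $O(nc_0^2u^{-2\beta-d})=O(c_0^2)$. For small $c_0$, the total variation distance is at most $1/2$.

For any policy, the two losses on the flipped bump add up to $\gtrsim u^{-\beta-d}$. Averaging over the signs and summing over the bumps gives expected loss $\gtrsim u^{-\beta}\asymp n^{-1/(2+\kappa)}$.

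### B.6 Proofs of the theorems

**Proof of Theorem 3.4.** The probes are the unions of $p$ intervals of length $m$. Set $w=1/J$ and $u=\lceil(12pm)^{1/d}\rceil$. Let $v$ be the least multiple of $4u$ that is at least $n^{1/D}\vee u^\beta$. Then
$$
v\asymp n^{1/D}\vee m^{1/\kappa}.
$$
Use the keys of Lemma C.1, which are admissible. In Lemma B.2, give the bivariate affine nodes smoothness 2. The two coarse nodes then have ratio $\kappa\ge1$, and all other nodes have ratio 1.

A window and one later time lie in a common probe, so Lemma B.3 gives $\tau^m(k)=0$ for all $k\ge1$. Proposition B.4 and Section B.5 give the two terms of the bound. ∎

**Proof of Theorem 3.5.** For each level $\ell\ge\ell_0$, take the preceding construction with $n_\ell=2^\ell$, $m_\ell=\lceil n_\ell^{\kappa/D}\rceil$ and $w_\ell=\ell^{-3}$. Choose the intervals $I_\ell$ to be disjoint, and take $\ell_0\ge2$ large enough that the construction applies and $m_{\ell_0}\ge m_0$. The levels use independent phases and randomness. Each level chooses the actions on its own cores, and a fair coin is used elsewhere.

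The bound in the proof of Lemma B.3 becomes $2+2\sum_{\ell\ge2}\ell^{-2}\le4$, so (B5) holds.

Fix a window of length $m$ ending at time $t$, and condition on all states and phases. At a level with $m_\ell\ge m$, the window and the time $t+k$ lie in one probe. At a level with $m_\ell<m$, the epochs are shorter than $4m^{D/\kappa}$. For $k\ge4m^{D/\kappa}$, the time $t+k$ then lies in a later epoch than the whole window.

In both cases, $A_{t+k}$ is conditionally independent of the actions in the window, and its conditional law depends only on $S_{t+k}$. The state $S_{t+k}$ is independent of the window because the policy is non-anticipating. Hence $\tau^m(k)=0$. If $m\le m_0$, the second case never occurs, so no restriction on $k$ is needed.

Finally, given $n$, choose $\ell$ with $n_{\ell-1}<n\le n_\ell$ and use the MDPs of level $\ell$. Their rewards vanish on the cores of all other levels. The proof of Proposition B.4 therefore applies, even to a learner with $n_\ell$ transitions. It gives loss $\gtrsim\ell^{-3}n_\ell^{-1/D}$. ∎

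**Proof of the lower bound in Theorem 3.6.** The probes are all sets of $m$ times. Choose $\zeta\in(0,1/4)$ with $7\zeta/D<\epsilon$. Take $w=1/J$, $\Gamma_l=\{1,\dots,v-1\}$ for $l<D$, and
$$
v=\Big\lceil\big(n^{1+7\zeta}m^{D/d-1}\big)^{1/D}\Big\rceil .
$$
The keys of Lemma C.2 are admissible. By Lemma B.2, all nodes can be taken Lipschitz with at most $d$ inputs. Lemma B.3 gives $m$-wise independence, and Proposition B.4 gives loss $\gtrsim w/v\gtrsim\rho_{n,m}n^{-\epsilon}$. Section B.5 with $\beta=1$ supplies the other term. ∎

**Remark B.5 (Smooth nodes).** The ambient dimension also enters when every node has smoothness at least $\beta$, for arbitrarily large $\beta$. Take $d=1$, $D\ge3$, bounded $m$ and $a=v^{-\beta}$. Then $a\Phi_b$ and $a\sum_l(1-\chi_l)$ are sums of univariate functions of linear forms with bounded $\beta$-Hölder norms. Apply $y\mapsto a^\beta\cos(\pi y/a)$ to the first and $y\mapsto a^\beta\omega(y/a)$ to the second, and multiply the results. Giving the affine and product nodes smoothness $2\beta$ yields a class with $\kappa=1/\beta$. The proof of Proposition B.4 applies with amplitude $a^{2\beta}$ and gives loss $\gtrsim n^{-2\beta^2/D}/\log n$.

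## Appendix C. Dependence analysis

It remains to prove admissibility. Given the times at which the states fall into cores, the visited grid points are i.i.d. uniform on $Z$. We condition on these times throughout.

**Lemma C.1 (Windows).** *Let $D>2d$, $u^d\ge12pm$, $j_0=4D(p+1)$ and $L=Dj_0$. Take two coarse keys, on the coordinates $1,\dots,d$ and $d+1,\dots,2d$, and the single-form keys $\theta_0,\dots,\theta_L$. These keys are admissible for unions of $p$ intervals of length $m\le n$.*

*Proof.* In a set of at most $j_0$ points, (B.1) shows that a given point agrees with the others in at most $(D-1)(j_0-1)<L$ of the forms $\theta_1,\dots,\theta_L$. Every stopping set therefore has more than $j_0$ elements.

Consider $j\ge2$ independent uniform elements of a set of size $U$. If no value occurs exactly once, they take at most $i=\lfloor j/2\rfloor$ values. For $i\le U$, this has probability at most
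$$
\binom Ui\Big(\frac iU\Big)^j\le e^i\Big(\frac iU\Big)^{j-i}\le\Big(\frac{2j}U\Big)^{j/2}.
$$
For $i>U$ the final bound is trivial.

The two coarse keys and $\theta_0$ use disjoint coordinates. Their values at a uniform grid point are thus independent and uniform on sets of sizes $u^d$, $u^d$ and $|\Gamma_D|$. A probe contains at most $pm$ visits, so it contains a stopping set with probability at most
$$
\sum_{j>j_0}\binom{pm}j\Big(\frac{2j}{u^d}\Big)^j\Big(1\wedge\frac{2j}{|\Gamma_D|}\Big)^{j/2}
\le\sum_{j>j_0}2^{-j}\Big(\frac{2j}{|\Gamma_D|}\Big)^{j_0/2}\lesssim n^{-(p+1)}.
$$
Here we used $\binom{pm}j\le(epm/j)^j$ and $|\Gamma_D|\ge n^{1/(2D)}$. The probes have $O(n^p)$ different intersections with an epoch, and a union bound completes the proof. ∎

**Lemma C.2 (Scattered times).** *Let $0<\zeta<1/4$, and choose $G$ such that $(1-\zeta^D)^{G/D^2}\le\zeta$. Split the forms $\theta_1,\dots,\theta_{GD}$ into $G$ groups of $D$. In each group, take as keys the $D$ cyclic intervals of $d$ forms. These keys are admissible for all sets of $m$ times if*
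$$
|Z|\ge8eG\,n\,m^{D/d-1}(4n)^{6\zeta}. \tag{C.1}
$$

The choice of $v$ in Section B.6 satisfies (C.1) for large $n$, because $|Z|\gtrsim v^D/\log n$.

*Proof.* For $T_0\subset Z$, let $\operatorname{cl}(T_0)$ be the set of $z\in Z$ such that, in at least one group, every key takes at $z$ a value that it takes on $T_0$.

We use Shearer's projection inequality (Chung et al., 1986). If a family of coordinate projections covers each coordinate $d$ times, then $|Y|^d$ is at most the product of the sizes of the projections of a finite set $Y$. By (B.1), the $D$ forms of a group determine $z$. Applying the inequality to each group gives
$$
|\operatorname{cl}(T_0)|\le G\,|T_0|^{D/d}. \tag{C.2}
$$

We next show that every stopping set $T$ of size $j$ has a subset $T_0$ with $|T_0|\le2\zeta j$ and $T\subset\operatorname{cl}(T_0)$. Fix $z\in T$. For each group, choose a set of at most $D$ points of $T\setminus\{z\}$, consisting of one point that agrees with $z$ for each key of the group. By (B.1), any point belongs to at most $D-1$ of these $G$ sets. A greedy selection therefore gives at least $G/D^2$ pairwise disjoint sets.

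Retain each point of $T$ independently with probability $\zeta$. If one of the disjoint sets is retained entirely, then $z$ lies in the closure of the retained points. This fails with probability at most $(1-\zeta^D)^{G/D^2}\le\zeta$. Add the points for which it fails to the retained ones. The resulting set has expected size at most $2\zeta j$, and its closure contains $T$. Hence a suitable $T_0$ exists.

An epoch contains at most $4n$ visits. Fix $j\le m$ and $i\le2\zeta j$. Choose the $i$ visits that form $T_0$, and then $j-i\ge j/2$ other visits. By (C.2) and (C.1), the probability that for some such choice all the other visits fall into $\operatorname{cl}(T_0)$ is at most
$$
(4n)^i\binom{4n}{j-i}\Big(\frac{Gj^{D/d}}{|Z|}\Big)^{j-i}
\le(4n)^{2\zeta j}\Big(\frac{8eG\,n\,j^{D/d-1}}{|Z|}\Big)^{j-i}\le(4n)^{-\zeta j}.
$$
The probability that the epoch visits a stopping set of size at most $m$ is thus at most $\sum_{j\ge1}j(4n)^{-\zeta j}$, which tends to zero. ∎
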